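# Policy iteration for average-cost Markov and semi-Markov replacement problems with long renewal times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note considers average-cost Markov and semi-Markov decision processes with $m$ states, $n$ actions, and a state that is reachable from every state under every stationary policy. The known iteration bounds for Howard's policy iteration algorithm grow at least linearly with the mean time $H$ needed to reach this state. We prove the bound $O((n-m)K\log(2H/K)\log(2H))$, where $K\le H$ bounds the mean number of transitions on the way that the controller can influence. In particular, if every transition leads to this state with at least a fixed positive probability, then Howard's algorithm runs in polynomial time for arbitrary positive rational sojourn times. Under the same condition, simple policy iteration can need superpolynomially many iterations.

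*Keywords:* Markov decision process; Semi-Markov decision process; Average cost; Policy iteration algorithm; Simplex method; Polynomial algorithm

## 1. Introduction

Policy iteration [7] is a standard method for solving Markov Decision Processes (MDPs) and semi-Markov Decision Processes (SMDPs) with finite state and action sets [8,11]. Howard's version changes the action at every state where an improvement is possible. The simple version changes it only at a state with the largest improvement. Howard's version can take exponential time on average-cost MDPs [3], even deterministic ones [20], so polynomial bounds require additional conditions.

Ye [19] proved that both versions are strongly polynomial when the discount factor is fixed, and his estimates were sharpened in [6,14]. Feinberg and Huang [4] used Ross's reduction [13] to treat average-cost MDPs in which every transition leads to a given state with probability at least $\gamma$. For $m$ states and $n$ actions, they obtained $O(m(n-m)\gamma^{-1}\log(m^2\gamma^{-1}))$ iterations. Akian and Gaubert [1] assumed only that the mean time to reach this state is at most $H$; see also [5]. Their estimate $O((n-m)H\log H)$ for Howard's algorithm is, to our knowledge, the best available for these problems.

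All of these estimates are large when the equipment is reliable. A machine may run for a very long time between replacements while only a few decisions affect its evolution. In a semi-Markov model, a repair may take minutes and an operating period years. Schweitzer's transformation [15] turns such a model into an MDP, but the resulting estimate is linear in the ratio $\rho$ of the longest to the shortest mean sojourn time.

In this note, we replace the factor $H$ by $K\log(2H/K)$, where $K\le H$ counts only the transitions that the controller can influence. The new bound is never of larger order than the old one. The two coincide when $K$ is comparable to $H$, and for bounded $K$ the dependence on $H$ drops from $H\log H$ to $\log^2H$. Under the condition of [4], the theorem of that paper on Howard's algorithm extends to SMDPs with only logarithmic factors in $\rho$. We also show that no such extension holds for simple policy iteration, although it does hold when single switches are made in cyclic order. The separation between the two algorithms is thus opposite to the one that Zhong and Ye [20] found for deterministic MDPs.

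The proof uses several known ideas. The reduction to total costs adapts those of Ross [13] and Akian and Gaubert [1]. The average cost is treated as a parameter, as in Dinkelbach's method [2], and progress is measured by the product of a value and a slope, as in Radzik's analysis of Newton's method [12]. Madani [9] applied Radzik's analysis to a variant of policy iteration for deterministic MDPs. The comparison with value iteration and the elimination of actions follow [6,14,19]. The main new step is Lemma 5: after a projective change of variables, policy iteration is monotone, and a short run of it nearly matches a step of the secant method. Our concern is with policy iteration itself, rather than with other methods for ratio objectives such as parametric search [10].

## 2. Definitions

Consider an SMDP with a finite state space $I$ and finite nonempty action sets $A(i)$. Choosing $a\in A(i)$ at state $i$ incurs the expected cost $c(i,a)$, takes the expected time $\tau(i,a)>0$, and leads to state $j$ with probability $p(j|i,a)$. We choose the unit of time so that $\min\tau(i,a)=1$, and we put $\rho=\max\tau(i,a)$. An MDP is the case $\rho=1$. Let $m=|I|$ and $n=\sum_i|A(i)|$.

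A *stationary policy* $\phi$ selects an action $\phi(i)\in A(i)$ at each state. Its transition matrix is $P_\phi$. For a function $f(i,a)$, we write $f_\phi(i)=f(i,\phi(i))$. The successive states and actions are $i_0,a_0,i_1,a_1,\dots$, and $\mathbb E_i^\phi$ is the expectation under $\phi$ with $i_0=i$. Inequalities between vectors hold componentwise, $\|\cdot\|$ is the maximum norm, and $\mathrm{Id}$ is the identity matrix.

The condition used in [4] is the following.

**Assumption 1.** There exist $i^*\in I$ and $\gamma>0$ with $p(i^*|i,a)\ge\gamma$ for all $i\in I$, $a\in A(i)$.

Our upper bound needs only a weaker condition.

**Assumption 2.** There exists $i^*\in I$ that is reachable from every state under every stationary policy.

*Controlled transitions.* Define
$$r(i)=1-\sum_{j\in I}\min_{a\in A(i)}p(j|i,a)\in[0,1].$$
A transition from $i$ can be generated so that, with probability $1-r(i)$, the next state is drawn from a distribution that does not depend on the action. Thus $r(i)$ is the probability that the controller influences the transition. For instance, $r(i)=0$ if $i$ has only one action, and $r(i)\le\varepsilon$ if $p(i|i,a)\ge1-\varepsilon$ for all $a$.

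Let Assumption 2 hold, and let $\sigma=\min\{t\ge1:i_t=i^*\}$. Throughout, $K$ and $H$ are any numbers with $1\le K\le H$ such that, for all $i$ and $\phi$,
$$\mathbb E_i^\phi\sum_{t<\sigma}r(i_t)\le K,\qquad \mathbb E_i^\phi\sum_{t<\sigma}\tau(i_t,a_t)\le H.\tag{1}$$
Since $r\le1\le\tau$, the choice $K=H$ is always allowed.

*Average-cost criterion.* Under Assumption 2, for each $\phi$ the equations
$$b=c_\phi-g\tau_\phi+P_\phi b,\qquad b(i^*)=0,\tag{2}$$
have a unique solution $(g^\phi,b^\phi)$, and $g^\phi$ is the long-run average cost per unit time under $\phi$. Define
$$d^\phi(i,a)=c(i,a)-g^\phi\tau(i,a)+\sum_{j\in I}p(j|i,a)b^\phi(j)-b^\phi(i).\tag{3}$$
Then $d^\phi(i,\phi(i))=0$. There is a stationary policy $\phi$ with $d^\phi\ge0$, and every such policy is average-cost optimal [11, Section 11.4]. The *advantage* at state $i$ is $\Delta^\phi(i)=-\min_ad^\phi(i,a)\ge0$.

*Polynomial algorithms.* As in [4], we call an algorithm *polynomial* if its number of arithmetic operations is at most a polynomial in the length of the rational input. It is *strongly polynomial* if a polynomial in $n$ suffices.

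## 3. Policy iteration for average-cost SMDPs

We study Howard's algorithm in the following standard form.

1. Choose a stationary policy $\phi$.
2. Compute $(g^\phi,b^\phi)$ from (2).
3. Stop if $\Delta^\phi(i)=0$ for all $i$.
4. At every state with $\Delta^\phi(i)>0$, replace $\phi(i)$ by an action minimizing $d^\phi(i,\cdot)$, and go to step 2.

For MDPs this is the algorithm of [4,7]. An iteration takes $O(m^3+mn)$ arithmetic operations. The numbers (3) do not depend on the state at which $b$ is normalized, so the algorithm needs no knowledge of $i^*$, $K$, or $H$. Another version for SMDPs minimizes $d^\phi(i,a)/\tau(i,a)$ in step 4. Our results cover that version only when $\tau(i,a)$ does not depend on $a$.

*Simple policy iteration* performs step 4 at only one state, chosen to maximize $\Delta^\phi(i)$. This is Dantzig's pivoting rule for the reduced costs (3). *Cyclic policy iteration* also switches one state at a time and re-evaluates the policy after each switch. It visits the states in a fixed cyclic order and skips those with zero advantage. Ties may be broken arbitrarily in all three algorithms. We count the iterations that change the policy.

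**Theorem 1.** *Let Assumption 2 hold, and let $1\le K\le H$ satisfy (1). From any initial policy, Howard's algorithm terminates with an optimal policy after*
$$O\Big((n-m)\,K\,\log\frac{2H}{K}\,\log(2H)\Big)\tag{4}$$
*iterations. For cyclic policy iteration, the same bound holds with an additional factor $m$.*

Both algorithms are therefore strongly polynomial on any class of such problems for which $K$ and $\log H$ are polynomially bounded in $n$. By Cramer's rule, the logarithm of the smallest admissible $H$ is always polynomially bounded in the input length. Hence they are polynomial as soon as $K$ is polynomially bounded.

**Corollary 2.** *Let Assumption 1 hold.*

(i) *For an SMDP, Howard's algorithm terminates after $O\big((n-m)\gamma^{-1}\log(2\rho)\log(2\rho/\gamma)\big)$ iterations.*

(ii) *For an MDP, it terminates after $O\big((n-m)B\log^2(2/\gamma)\big)$ iterations, where*
$$B=\max\Big\{1,\ \max_{i,a}\frac{r(i)}{p(i^*|i,a)}\Big\}\le\gamma^{-1}.$$

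**Proof.** Since $\mathbb E_i^\phi\sigma\le\gamma^{-1}$, we may take $K=\gamma^{-1}$ and $H=\rho\gamma^{-1}$, which gives (i). For (ii), note that $\mathbb E_i^\phi\sum_{t<\sigma}p(i^*|i_t,a_t)=1$. Thus we may take $K=B$ and $H=\gamma^{-1}$. $\square$

For example, suppose that an MDP has failure probability at least a fixed constant at the states where a choice is made. Then Howard's algorithm remains strongly polynomial even if the failure probabilities at the other states are as small as $2^{-\mathrm{poly}(n)}$.

We remark that (i) also applies to discounted problems that satisfy Assumption 1 and have action-dependent discount factors $\beta(i,a)\in[0,1)$. Put $\tau=1-\beta$, and replace $p(j|i,a)$ by $\beta(i,a)p(j|i,a)+\tau(i,a)\mathbf 1\{j=i^*\}$. If $v$ is the discounted cost of $\phi$, then $g=v(i^*)$ and $b=v-v(i^*)$ solve (2), and (3) equals the discounted reduced cost. So (i) holds with $\rho=\max(1-\beta)/\min(1-\beta)$.

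Neither part of Corollary 2 has a polynomial analogue for simple policy iteration.

**Theorem 3.** *For infinitely many $m$, there is an SMDP with $m$ states, at most two actions per state, and rational data of $O(m)$ bits each, that satisfies Assumption 1 with $\gamma=1/2$ and on which simple policy iteration takes $m^{\Omega(\log m)}$ iterations from some initial policy. The same lower bound holds for MDPs that satisfy Assumption 1 with $B=1$ and $\log(1/\gamma)=O(m)$.*

By Corollary 2, Howard's algorithm takes $O(m^3)$ iterations on these instances. We do not know whether the dependence on $H$ can be removed from (4) altogether.

## 4. Total-cost criterion

The proof of Theorem 1 uses total costs. Let $q(j|i,a)\ge0$ be transition rates, whose sum over $j$ may exceed one, and let $Q_\phi$ be the corresponding matrices. The rates are *transient* if every $Q_\phi$ has spectral radius less than one. In that case $N_\phi=(\mathrm{Id}-Q_\phi)^{-1}=\sum_{t\ge0}Q_\phi^t$ is nonnegative.

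We use the following result of Veinott [17]. For transient rates and any one-step costs $f$, one stationary policy minimizes all components of $N_\phi f_\phi$, and the minimal vector $w$ satisfies
$$w(i)=\min_{a\in A(i)}\Big\{f(i,a)+\sum_{j\in I}q(j|i,a)w(j)\Big\}.\tag{5}$$

Put $C_\phi=N_\phi c_\phi$ and $T_\phi=N_\phi\tau_\phi$. Let
$$W^\lambda=\min_\phi\,(C_\phi-\lambda T_\phi),\qquad F(\lambda)=-W^\lambda(i^*).$$
Thus $W^\lambda$ is the minimal total cost for the one-step costs $c-\lambda\tau$, and $F$ is convex.

Suppose that $c\ge0$, that $c_\phi=0$ for some $\phi$, and that $0<\underline T\le T_\phi(i)\le\overline T$ for all $\phi$ and $i$. Then
$$W^0=0,\qquad (\lambda'-\lambda)\underline T\le W^\lambda-W^{\lambda'}\le(\lambda'-\lambda)\overline T\quad\text{for }\lambda\le\lambda'.\tag{6}$$
In particular, $F$ is strictly increasing, and $\lambda\underline T\le F(\lambda)\le\lambda\overline T$ for $\lambda\ge0$.

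## 5. A reduction and proof of Theorem 1

Fix a policy $\phi^*$ with $d^{\phi^*}\ge0$, and replace the costs $c$ by $d^{\phi^*}$. This subtracts $(g^{\phi^*},b^{\phi^*})$ from every pair $(g^\phi,b^\phi)$. It changes none of the numbers (3), and hence no run of the algorithms. We may therefore assume that
$$c\ge0,\qquad c_{\phi^*}=0.\tag{7}$$

Because $b^\phi(i^*)=0$, the probabilities $p(i^*|i,a)$ play no role in (2) and (3). As in [1], we are free to replace them by other numbers. We also separate the part of the transitions that does not depend on the action, which gives a regular splitting in the sense of [16]. Set
$$\underline T=K/5,\qquad\overline T=3H,\qquad\Lambda=\overline T/\underline T,\qquad\eta_k=3\Big(1-\frac1{3K+1}\Big)^k.$$

**Lemma 4.** *There are transient rates $q$, with $q(j|i,a)=p(j|i,a)$ for $j\ne i^*$, and a matrix $G\ge0$ such that the following statements hold for every $\phi$:*

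(i) *$\underline T\le T_\phi(i)\le\overline T$ for all $i$;*

(ii) *$E_\phi:=Q_\phi-G\ge0$, and the nonnegative matrix $M_\phi=(\mathrm{Id}-G)^{-1}E_\phi$ satisfies $\|M_\phi^k\|\le\eta_k$ for all $k\ge0$.*

**Proof.** Let
$$\xi(i)=1+\max_\phi\mathbb E_i^\phi\sum_{t<\sigma}\Big(\frac{r(i_t)}K+\frac{\tau(i_t,a_t)}H\Big).$$
By (1), $1\le\xi\le3$. Deleting the transitions into $i^*$ gives transient rates. Equation (5) for these rates, in its maximization form, shows that
$$h(i,a):=\xi(i)-\frac{r(i)}K-\frac{\tau(i,a)}H-\sum_{j\ne i^*}p(j|i,a)\xi(j)\ge0.$$
Also $h\le3$. Define $q(i^*|i,a)=(1-1/K)h(i,a)/\xi(i^*)$. Then
$$\xi-Q_\phi\xi=\kappa_\phi,\qquad\text{where }\ \kappa(i,a)=\frac{r(i)+h(i,a)}K+\frac{\tau(i,a)}H>0.$$
Hence $q$ is transient and $\xi=N_\phi\kappa_\phi$. Since $\tau/H\le\kappa\le5\tau/K$, we get $T_\phi/H\le\xi\le5T_\phi/K$. This proves (i).

Put $G(i,j)=\min_ap(j|i,a)$ for $j\ne i^*$, and $G(i,i^*)=0$. Then $0\le G\le Q_\phi$, so $(\mathrm{Id}-G)^{-1}$ exists and is nonnegative. Moreover, $E_\phi\xi\le3r+h_\phi\le3K\kappa_\phi$. Therefore
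$$(\mathrm{Id}-G)\xi=E_\phi\xi+\kappa_\phi\ge\Big(1+\frac1{3K}\Big)E_\phi\xi.$$
Thus $M_\phi\xi\le\frac{3K}{3K+1}\xi$, and (ii) follows from $1\le\xi\le3$. $\square$

From now on, the notation of Section 4 refers to these rates. Equations (2) and (3) remain valid with $q$ in place of $p$. Hence
$$b^\phi=C_\phi-g^\phi T_\phi,\qquad g^\phi=C_\phi(i^*)/T_\phi(i^*)\ge0.$$
Define the error vector $e^\phi=b^\phi-W^{g^\phi}\ge0$.

An *improvement step* replaces $\phi$ by a policy $\phi'$ with $d^\phi_{\phi'}\le0$. For such a step,
$$C_{\phi'}-g^\phi T_{\phi'}=b^\phi+N_{\phi'}d^\phi_{\phi'}\le b^\phi,$$
and the component $i^*$ of this inequality gives $g^{\phi'}\le g^\phi$.

The step *treats* state $i$ if $\phi'(i)$ minimizes $d^\phi(i,\cdot)$. A *round* is a finite sequence of improvement steps that together treat every state. One iteration of Howard's algorithm is a round. So is one pass of cyclic policy iteration through the states, and it contains at most $m$ switches.

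**Lemma 5.** *Suppose that $\phi_{t+1}$ is obtained from $\phi_t$ by a round, $t=0,\dots,k-1$. Write $g_t,b_t,e_t$ for the quantities associated with $\phi_t$, and let $s=g_0-g_k\ge0$. Then, for every $x>0$,*
$$b_k-W^{g_0}\le\frac sx\big(W^{g_0}-W^{g_0+x}\big)+\Big(1+\frac sx\Big)\eta_k\|e_0\|.\tag{8}$$

**Proof.** Let $\mu=g_0+x$. By (5),
$$\hat c(i,a):=c(i,a)-\mu\tau(i,a)+\sum_jq(j|i,a)W^\mu(j)-W^\mu(i)\ge0.$$
For $\lambda<\mu$, put $f^\lambda=\tau+\hat c/(\mu-\lambda)$. These costs are nondecreasing in $\lambda$, and every policy $\psi$ satisfies
$$N_\psi f^\lambda_\psi=\frac{C_\psi-\lambda T_\psi-W^\mu}{\mu-\lambda}.\tag{9}$$

Let $\phi$ be any policy met during the rounds, and write $g=g^\phi\le g_0$. Define
$$y^\phi=\frac{b^\phi-W^\mu}{\mu-g}=N_\phi f^g_\phi,\qquad z^\phi=(\mathrm{Id}-G)y^\phi=f^g_\phi+E_\phi y^\phi.$$
Substitution in (3) shows that, for every policy $\psi$,
$$f^g_\psi+Q_\psi y^\phi=y^\phi+\frac{d^\phi_\psi}{\mu-g},\qquad\text{or equivalently}\qquad f^g_\psi+E_\psi y^\phi=z^\phi+\frac{d^\phi_\psi}{\mu-g}.\tag{10}$$

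Consider an improvement step from $\phi$ to $\phi'$, and write $g'=g^{\phi'}\le g$. By (10),
$$y^{\phi'}=N_{\phi'}f^{g'}_{\phi'}\le N_{\phi'}f^g_{\phi'}=y^\phi+\frac{N_{\phi'}d^\phi_{\phi'}}{\mu-g}\le y^\phi,$$
and consequently
$$z^{\phi'}=f^{g'}_{\phi'}+E_{\phi'}y^{\phi'}\le f^g_{\phi'}+E_{\phi'}y^\phi=z^\phi+\frac{d^\phi_{\phi'}}{\mu-g}\le z^\phi.$$
So neither $y$ nor $z$ ever increases. If the step treats $i$, then $d^\phi_{\phi'}(i)\le d^\phi_\psi(i)$ for every $\psi$. The last display and (10) then give $z^{\phi'}(i)\le(f^g_\psi+E_\psi y^\phi)(i)$.

Every state is treated in each round, and $g,y,z$ are nonincreasing. With $y_t=y^{\phi_t}$, we conclude that
$$(\mathrm{Id}-G)y_{t+1}\le f^{g_0}_\psi+E_\psi y_t\qquad\text{for every }\psi.$$

Choose a policy $\psi$ attaining $W^{g_0}$. By (9), the vector $\bar y=(W^{g_0}-W^\mu)/x$ satisfies $(\mathrm{Id}-G)\bar y=f^{g_0}_\psi+E_\psi\bar y$. Hence $y_{t+1}-\bar y\le M_\psi(y_t-\bar y)$. Since $y_0-\bar y=e_0/x$, Lemma 4(ii) yields
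$$\frac{b_k-W^\mu}{x+s}=y_k\le\frac{W^{g_0}-W^\mu+\eta_k\|e_0\|}{x}.$$
Multiplying by $x+s$ and rearranging gives (8). $\square$

Apart from its last term, the component $i^*$ of (8) says that $g_k$ is no larger than the zero of the secant of $F$ through $g_0$ and $g_0+x$. We now turn this into a contraction.

For $g>0$, define $x(g)>0$ by $F(g+x(g))=2F(g)$. The secant slope $F(g)/x(g)$ lies in $[\underline T,\overline T]$. It is nondecreasing in $g$, because $F$ is convex and both ends of the secant increase with $g$. Let
$$\Psi(g)=\frac{F(g)^2}{\underline T\,x(g)},\quad\Psi(0)=0,\qquad\Phi(\phi)=\max\Big\{\Psi(g^\phi),\ \frac{\|e^\phi\|}{2\Lambda}\Big\}.$$
Then $\Psi$ is nondecreasing, and $F(g)\le\Psi(g)\le\Lambda F(g)$.

**Lemma 6.** *Let $k=\lceil(3K+1)\ln(36\Lambda^3)\rceil$.*

(i) *If $\phi_k$ is obtained from $\phi_0$ by $k$ rounds, then $\Phi(\phi_k)\le\frac23\Phi(\phi_0)$.*

(ii) *Every policy satisfies $\|c_\phi\|/(4\Lambda)\le\Phi(\phi)\le\Lambda\overline T\|c_\phi\|$.*

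**Proof.** (i) We use the notation of Lemma 5 and put $F_0=F(g_0)$, $\Phi_0=\Phi(\phi_0)$, and $\eta=\eta_k\le1/(12\Lambda^3)$. Note that $s\le g_0\le F_0/\underline T$.

By (6), $e_k\le b_k-W^{g_0}$. Applying (6) in (8) and letting $x\to\infty$, we obtain
$$\|e_k\|\le s\overline T+\eta\|e_0\|\le\Lambda F_0+\eta\|e_0\|.$$
Thus $\|e_k\|/(2\Lambda)\le(\frac12+\eta)\Phi_0\le\frac23\Phi_0$. It remains to bound $\Psi(g_k)$.

If $F_0\le4\Lambda\eta\|e_0\|$, then
$$\Psi(g_k)\le\Psi(g_0)\le\Lambda F_0\le8\Lambda^3\eta\,\Phi_0\le\tfrac23\Phi_0.$$

Otherwise $g_0>0$, and we take $x=x(g_0)$. Since $x\ge F_0/\overline T$, we have $s/x\le\Lambda$. The component $i^*$ of (8) gives
$$F_0\le\frac sxF_0+2\Lambda\eta\|e_0\|\le\frac sxF_0+\frac{F_0}2,$$
so $s\ge x/2$.

Let $\alpha=F(g_k)/F_0\in[0,1]$. If $\alpha\le1/2$, the monotonicity of the secant slope gives $\Psi(g_k)\le\Psi(g_0)/2$. If $\alpha>1/2$, convexity gives
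$$F\big(g_0+(2\alpha-1)x\big)\le2\alpha F_0=2F(g_k).$$
Hence $x(g_k)\ge s+(2\alpha-1)x\ge(2\alpha-\frac12)x$, and
$$\frac{\Psi(g_k)}{\Psi(g_0)}\le\frac{\alpha^2}{2\alpha-1/2}\le\frac23.$$
The last inequality is equivalent to $(3\alpha-1)(\alpha-1)\le0$.

(ii) Write $g=g^\phi$. By (6), $-g\overline T\le W^g\le0$, so $-g\overline T\le b^\phi\le\|e^\phi\|$. Also $\tau_\phi\le T_\phi\le\overline T$. Using (2) with the stochastic matrix $P_\phi$, we get
$$0\le c_\phi=b^\phi-P_\phi b^\phi+g\tau_\phi\le\|e^\phi\|+2g\overline T\le\|e^\phi\|+2\Lambda F(g)\le4\Lambda\Phi(\phi).$$

Conversely, $\tau\ge1$ implies $C_\phi\le\|c_\phi\|T_\phi$, and so $g\le\|c_\phi\|$. Therefore $\Psi(g)\le\Lambda\overline T\|c_\phi\|$ and $e^\phi\le C_\phi+g\overline T\le2\overline T\|c_\phi\|$. $\square$

**Proof of Theorem 1.** Let $k$ be as in Lemma 6, and let $J$ be the least integer with $(3/2)^J>4\Lambda^2\overline T$. Then $k=O(K\log(2H/K))$ and $J=O(\log(2H))$. If an algorithm stops, we continue its run with rounds that repeat the final policy.

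Suppose that $c_\phi\ne0$ and that $\phi'$ is reached from $\phi$ after $Jk$ rounds. By Lemma 6,
$$\|c_{\phi'}\|\le4\Lambda\Phi(\phi')\le4\Lambda(2/3)^J\Phi(\phi)\le4\Lambda^2\overline T(2/3)^J\|c_\phi\|<\|c_\phi\|.$$
By (7), the costs take at most $n-m$ positive values. A policy with $c_\phi=0$ is therefore reached within $(n-m)Jk$ rounds. For this policy $g^\phi=0$ and $b^\phi=0$, so $d^\phi=c\ge0$ and the algorithm stops. A round contains at most one iteration of Howard's algorithm, or at most $m$ iterations of cyclic policy iteration. $\square$

## 6. Proof of Theorem 3

The example consists of modules that approximate a parabola by exponentially many tangents, using the folding construction familiar from [18]. A sufficiently large change of the average cost forces a module to switch. The modules are arranged in generations, and scaled so that simple policy iteration attends to later generations first.

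*Construction.* Fix an integer $L\ge1$, and put
$$\omega=\frac1{L2^L},\qquad D_\ell=(2L+5)6^{\ell-1},\qquad S_0=1,\qquad S_\ell=16^{D_\ell}S_{\ell-1}.$$
There are $2^L$ modules in each generation $\ell=1,\dots,L$. Write $D=D_\ell$ and $S=S_\ell$. A module of generation $\ell$ has the states $u_0,\dots,u_{D-1}$ and $v_0,\dots,v_D$, with the following actions. All probability not listed goes to $i^*$.

| State | Cost | Time | Transitions |
|---|---|---|---|
| $u_0$ | $4S$ | $4S$ | none listed |
| $v_0$ | $S$ | $2S$ | none listed |
| $u_k$, $k\ge1$, first action | $0$ | $1$ | $u_{k-1}$ with probability $1/2$ |
| $u_k$, $k\ge1$, second action | $0$ | $1$ | $v_{k-1}$ with probability $1/2$ |
| $v_k$, $k\ge1$ | $-8^{-k}S$ | $1$ | $u_{k-1}$ and $v_{k-1}$, each with probability $1/4$ |

One further state $w$ has cost $0$ and time $8$, and leads to $i^*$.

The state $i^*$ forms generation $0$. It has two actions, with costs $6$ and $5$ and time $1$. Under either action, the process moves to $w$ with probability $1/4$, enters each module of generation $\ell$ at its state $v_{D_\ell}$ with probability $\omega2^{D_\ell}/S_\ell$, and otherwise returns to $i^*$.

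The entry probabilities sum to less than $1/4$, so Assumption 1 holds with $\gamma=1/2$. The number of states $m$ is of order $L12^L$, and all data have $O(m)$ bits. The initial policy is any policy that uses the action of cost $6$ at $i^*$.

*Values.* Fix a policy and a module. Starting from $u_k$ or $v_k$, the expected cost minus $\lambda$ times the expected time until $i^*$ is reached equals
$$2^{-k}SU_k(\lambda)-\lambda\theta_k\qquad\text{or}\qquad2^{-k}SV_k(\lambda)-\lambda\theta_k,$$
respectively. Here $\theta_k=2-2^{1-k}$, and
$$U_0=4-4\lambda,\qquad V_0=1-2\lambda,\qquad U_k\in\{U_{k-1},V_{k-1}\},\qquad V_k=\tfrac12(U_{k-1}+V_{k-1})-4^{-k},$$
where the policy determines the choice in $U_k$. These functions are affine, with slopes in $[-4,-2]$. On $[1,2]$ they are at most $1-\lambda^2$.

Let $U_k^*,V_k^*$ be given by the same recursion with $U_k^*=\min\{U_{k-1}^*,V_{k-1}^*\}$, so that $U_k\ge U_k^*$ and $V_k\ge V_k^*$. We claim that, for $\lambda\in[1,2]$, the numbers $U_k^*+\lambda^2$ and $V_k^*+\lambda^2$ are the squared distances from $\lambda$ to the even and the odd multiples of $2^{-k}$ in $[1,2]$, respectively. This is clear for $k=0$. The induction step follows from
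$$\tfrac12\big[(\lambda-y-2^{-k})^2+(\lambda-y+2^{-k})^2\big]-4^{-k}=(\lambda-y)^2,$$
with $y$ the odd multiple of $2^{-k}$ in $[1,2]$ nearest to $\lambda$. Consequently, on $[1,2]$,
$$-\lambda^2\le U_k,V_k\le1-\lambda^2,\qquad V_D^*+\lambda^2\le4^{-D}.\tag{11}$$

The average cost $g$ of the policy is the zero of
$$R(\lambda)=c_\phi(i^*)-(3+\theta)\lambda+\omega\sum_{\text{modules}}V_D(\lambda),$$
where $\theta\in[0,1]$ does not depend on the policy. There are $1/\omega$ modules, so the slope of $R$ lies in $[-8,-5]$. By (11), $R(1)\ge0>R(2)$. Hence $g\in[1,2]$ for every policy.

The advantage at $u_k$, $k\ge1$, is $2^{-k}S\delta_k$, where
$$\delta_k=U_k(g)-\min\{U_{k-1}(g),V_{k-1}(g)\}\in[0,1].$$
The advantage at $i^*$ is $0$ or $1$. Call a module *settled* if $\max_k\delta_k\le8^{-D}$. Call a switch in generation $\ell$ *large* if it lowers $g$ by at least $4\cdot2^{-D_{\ell+1}}$. We establish three facts about a module of generation $\ell$.

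(a) *While the module is unsettled, the algorithm neither stops nor switches in a generation below $\ell$.*

Indeed, the module then has an advantage greater than $16^{-D}S=S_{\ell-1}$. All advantages in the lower generations are at most $S_{\ell-1}$.

(b) *If the module is settled at average cost $g$, then with the same actions it is unsettled at every average cost $g'\le g-4\cdot2^{-D}$.*

Let $X(\lambda)=V_D(\lambda)+\lambda^2$. By induction, $U_k(g)-U_k^*(g)$ and $V_k(g)-V_k^*(g)$ are at most $k\max_j\delta_j$. So (11) shows that a settled module has $X(g)\le4^{-D}+D8^{-D}\le2\cdot4^{-D}$. Since $X$ is a monic quadratic that is nonnegative on $[1,2]$,
$$X(g)+X(g')=2X\Big(\frac{g+g'}2\Big)+\frac{(g-g')^2}2\ge8\cdot4^{-D}.$$
Thus $X(g')\ge6\cdot4^{-D}$, and the module is unsettled at $g'$.

(c) *A switch made in the module while it is unsettled is large.*

The switched state $u_k$ has the largest advantage, so $\delta_k>16^{-D}$. The switch lowers $U_k(g)$ by $\delta_k$ and raises none of the values $U_j(g),V_j(g)$. It therefore lowers $V_D(g)$ by at least $2^{-D}\delta_k$. Hence the average cost falls by at least $\omega2^{-5D}/8$. Because $2^{D-5}\ge4^L\ge1/\omega$, this is at least $4\cdot2^{-6D}=4\cdot2^{-D_{\ell+1}}$.

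*Counting the switches.* Consider a large switch in generation $\ell-1$, where $1\le\ell\le L$. By (a), all modules of generation $\ell$ were settled just before it. The average cost never increases, so by (b) each of them is unsettled from then until its own next switch. By (a), that switch occurs before termination and before any further switch in a generation below $\ell$. By (c), it is large.

Generation $\ell$ thus has at least $2^L$ times as many large switches as generation $\ell-1$. The algorithm must switch $i^*$, and this lowers $g$ by at least $1/8\ge4\cdot2^{-D_1}$, so generation $0$ has a large switch. The number of iterations is therefore at least $2^{L^2}=m^{\Omega(\log m)}$.

*The MDP version.* The only states with $\tau\ne1$ are $w$ and the states $u_0,v_0$. Each has a single action, which leads directly to $i^*$. Give each such state the time $1$ and the cost $c/\tau$, and let it move to $i^*$ with probability $1/\tau$ and stay in place otherwise.

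This changes no solution of (2) and no advantage, so the run is the same. The resulting MDP satisfies Assumption 1 with $\gamma=1/(4S_L)$. We have $r(u_k)=1/2=p(i^*|u_k,a)$ for $k\ge1$, and $r=0$ at all other states. Hence $B=1$. $\square$
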